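\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{amssymb,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\U}{\mathbb U}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\dv}{div}
\allowdisplaybreaks

\begin{document}

\title[Sharp sensor conditions]{Sharp sensor conditions for $L^p$ estimates of nonlinear filters with correlated L\'evy noises}
\author{Claude}
\date{Autonomous unpublished manuscript}

\thanks{{\it AMS Subject Classification (2020):} 60G35; 60H15; 60G57}
\thanks{{\it Keywords:} Nonlinear filtering; correlated noises; the Zakai equation; filtering densities; moduli of continuity}

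\begin{abstract}
This paper is about jump diffusions on $\R^n$ which are observed through a bounded sensor $h(t,x)$ in a noise correlated with their own. The signal has bounded Lipschitz coefficients and invertible jump maps with Jacobians bounded below, and its diffusion may degenerate. First, we prove that the filter preserves $L^p$, $1<p<\infty$, if $h$ has a concave modulus of continuity $\omega$ with $\int_0\omega(r)^2r^{-1}dr<\infty$ for $n=1$, or with $\int_0\omega(r)r^{-1}|\log r|^{-1/2}dr<\infty$ for $n\geq2$. Second, whenever the integral diverges, we construct a signal with smooth time-dependent coefficients whose filter leaves $L^p$ immediately and almost surely. Finally, we find the order of the loss of integrability for bounded measurable sensors when $n\ge2$, and we show that no modulus weaker than Lipschitz suffices if the sensor may also depend on the observation.
\end{abstract}

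\maketitle

\section{Introduction}

In nonlinear filtering one is given a hidden signal $X$ and an observation $Y$, and one looks for the conditional law of $X_t$ given the observation up to time $t$. Up to a positive random factor, this law is a measure $\mu_t$ solving a linear stochastic equation, the Zakai equation. Much of the analytic theory rests on one estimate: if $\mu_0$ has a density in $L^p$, then so does $\mu_t$, and the norm of the latter is controlled by the norm of the former.

When the part of the signal noise that is independent of the observation noise is uniformly nondegenerate, the $L^2$ estimate holds for every bounded sensor (\cite{pa}, \cite[Theorem 4.1]{ggk}). For general degenerate signals with correlated noises, the results known to us require one derivative of the sensor. This is so for diffusions in \cite{kx,ggk}. For L\'evy noises, Qiao \cite[Lemma 3.8]{q} gave the $L^2$ estimate for Lipschitz sensors and based her uniqueness theorems on it. Davie, Germ and Gy\"ongy \cite[Theorem 2.1]{dgg} proved that $L^p$, $p\ge2$, is preserved for a wide class of jump diffusions, again with Lipschitz sensors, and \cite{gg} treats Sobolev spaces. The derivative enters through the cross term of the energy identity, which is present only when the noises are correlated. We determine how far this hypothesis can be weakened.

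Let us describe the model. The signal on $\R^n$ and the continuous observation on $\R^m$ are
\begin{equation}\label{sys}
\left\{\begin{aligned}
dX_t&=b_1(t,X_t)dt+\sigma_0(t,X_t)dB_t+\sigma_1(t,X_t)dW_t\\
&\qquad+\int_{\U_1}f_1(t,X_{t-},u)\tilde N_1(dt,du),\\
dY_t&=h(t,X_t)dt+dW_t,\qquad Y_0=0,\quad 0\le t\le1 .
\end{aligned}\right.
\end{equation}
A point measure with intensity $\lambda(t,X_{t-},u)\,dt\,\nu_2(du)$ is observed as well. This is the model of \cite{q}, written in terms of the processes that generate the observation filtration there, for a sensor that does not depend on the observation. For a modulus of continuity $\omega$, set
\[
\mathcal I_1(\omega)=\int_0^1\frac{\omega(r)^2}{r}\,dr,\qquad
\mathcal I_n(\omega)=\int_0^{1/e}\frac{\omega(r)}{r\sqrt{\log(1/r)}}\,dr\quad(n\ge2).
\]
Under the hypotheses of Section \ref{frame}, our main result is the following (Theorems \ref{pos} and \ref{neg}): {\it $L^p$ is preserved for all signals on $\R^n$ and all sensors with modulus $\omega$ if and only if $\mathcal I_n(\omega)<\infty$.} Thus every H\"older sensor is admissible, and the modulus $|\log r|^{-\gamma}$ is admissible exactly when $\gamma>1/2$. At the borderline the dimension matters. The modulus $|\log r|^{-1/2}(\log|\log r|)^{-\gamma}$ requires $\gamma>1/2$ on the line and $\gamma>1$ in higher dimensions.

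There are two complements. For bounded measurable sensors the estimate survives with an extra factor $\exp(C\sqrt{\log})$ on the initial density, and this order is optimal for $n\ge2$ (Theorems \ref{bdd} and \ref{bddneg}). For sensors $h(t,x,y)$, which are allowed in \cite{q,dgg}, the Lipschitz modulus cannot be weakened at all (Proposition \ref{feed}).

A few words on the methods are in order. The derivative of $h$ enters the Jacobian of the filtering flow only through $\int\operatorname{tr}(\nabla h\,\sigma_1)(t,X_t)dt$. For Brownian motion, such integrals are controlled by $\|h\|_\infty$ alone \cite{da}, and related estimates for Jacobians appear in \cite{fgp}. For a degenerate signal we obtain a bound of this kind only after averaging over the starting point. We remove the average by chaining, as Dudley \cite{du} and Fernique \cite{fe} did for Gaussian fields; indeed $\mathcal I_2$ is Fernique's integral. On the line we use an entropy argument in the spirit of Nash \cite{na}. Exponential moments then follow from the probabilistic John--Nirenberg inequality (\cite{sv}; see \cite{le} for its use with Davie's estimate). In the planar example, a smooth drift writes the past of the first coordinate into the digits of the second, and the sensor reads them. In this way all scales compress the filter at the same time.

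Section \ref{frame} contains the framework and a reduction. We prove the estimates in Section \ref{est} and construct the examples in Section \ref{ex}. Section \ref{con} is a summary, and three technical proofs are collected in the appendix.

The letters $C,c$ denote positive constants that may vary between occurrences. Outside Section \ref{ex} they depend only on $K,n,d,m,p$ and, where it is present, on $\omega$. In Section \ref{ex} they do not depend on $l,j,k,t,x$.

\section{Nonlinear filtering problems with rough sensors}\label{frame}

In this section we state the hypotheses and reduce the problem to an additive functional of the signal.

\subsection{The framework}
A complete filtered space $(\Omega,\mathscr F,\{\mathscr F_t\},\PP^0)$ carries the following independent objects: a random variable $X_0$ with density $\rho_0$, Brownian motions $B,W$ of dimensions $d,m$, and Poisson measures $N_i$ on $[0,1]\times\U_i$ with $\sigma$-finite intensities $dt\,\nu_i(du)$, $i=1,2$. The compensated measures are denoted by $\tilde N_i$. All coefficients are Borel, and for some $K\ge1$ we assume:

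\begin{itemize}
\item[$(\mathbf H_1)$] $b_1,\sigma_0,\sigma_1$ are bounded by $K$ and $K$-Lipschitz in $x$.
\item[$(\mathbf H_2)$] $f_1(t,\cdot,u)$ is bounded by $G(u)$ and $G(u)$-Lipschitz, where $\int G^2d\nu_1\le K$. If $G(u)>1/2$, then $x\mapsto x+f_1(t,x,u)$ is a $C^1$ diffeomorphism with $|\det(I+\nabla f_1)|\ge1/K$.
\item[$(\mathbf H_3)$] $|h|\le K$, and $1/K\le L(u)\le\lambda(t,x,u)\le1$ with $\int(1-L)^2d\nu_2\le K$.
\end{itemize}

A {\it modulus} is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(1)=1$. Note that $\omega(r)/r$ is nonincreasing. The condition under study is:

\begin{itemize}
\item[$(\mathbf H_\omega)$] $|h(t,x)-h(t,x')|\le K\omega(|x-x'|)$ for all $t,x,x'$.
\end{itemize}

\begin{remark}
Hypothesis $(\mathbf H_2)$ allows infinitely many jumps. As in \cite{dgg}, the bound on the inverse Jacobian is uniform, whereas \cite{q} uses a $\nu_1$-integrable bound. Unlike \cite{dgg}, we do not consider common jumps or signal coefficients depending on $Y$.
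\end{remark}

\subsection{The unnormalized filter}
Let $(X,Y)$ solve \eqref{sys}. Let $\Gamma$ be the stochastic exponential of $\int_0^\cdot\!\int(\lambda(s,X_{s-},u)-1)\tilde N_2(ds,du)$, and put
\[
\Lambda_t=\Gamma_t\exp\Big(\int_0^th(s,X_s)\cdot dY_s-\frac12\int_0^t|h(s,X_s)|^2ds\Big).
\]
The physical measure is $\PP=\Gamma_1\PP^0$. Under $\PP$, the measure $N_2$ has compensator $\lambda\,dt\,\nu_2(du)$ and the law of $(X_0,B,W,N_1)$ is unchanged. The reference measure is $\tilde\PP=\Lambda_1^{-1}\PP$. By Girsanov's theorem, $(X_0,B,Y,N_1,N_2)$ has under $\tilde\PP$ the law that $(X_0,B,W,N_1,N_2)$ has under $\PP^0$.

Let $\{\mathscr G_t\}$ be the augmented filtration of $(Y,N_2)$. The unnormalized filter is the weakly c\`adl\`ag version of
\[
\mu_t(F)=\tilde\E[F(X_t)\Lambda_t\mid\mathscr G_t]=\tilde\E[F(X_t)\Lambda_t\mid\mathscr G_1].
\]
The conditional law of $X_t$ under $\PP$ is $\mu_t/\mu_t(1)$. We fix $p\in(1,\infty)$ and write $\|\mu\|_p$ for the $L^p$ norm of the density of $\mu$, with $\|\mu\|_p=\infty$ if there is no density in $L^p$. By duality, $\mu\mapsto\|\mu\|_p$ is weakly lower semicontinuous.

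\subsection{Reduction to an additive functional}
We call a jump {\it small} if its mark lies in $S=\{G\le1/2\}$, and {\it large} otherwise. Then $\nu_1(S^c)\le4K$. Put
\[
b=b_1-\int_{S^c}f_1\,d\nu_1,\qquad \Delta=\det(I+\nabla f_1).
\]
On $S$ we have
\begin{equation}\label{det}
\Delta\ge2^{-n},\qquad|\Delta-1-\dv f_1|\le CG^2 .
\end{equation}

\begin{definition}
A system satisfying $(\mathbf H_1)$--$(\mathbf H_3)$ is regular if $\nu_1$ is finite and $b,\sigma_0,\sigma_1,h$ and $f_1(\cdot,\cdot,u)$, $u\in S$, belong to $C_b^\infty([0,1]\times\R^n)$, uniformly in $u$.
\end{definition}

Let $X^{s,x}$ be the signal started from $x$ at time $s$. For $\R^m$-valued $g\in C_b^\infty$, set
\[
Z^g_{s,t}(x)=\int_s^t\sum_{i,\alpha}\big(\sigma_1^{i\alpha}\partial_ig^\alpha\big)(r,X^{s,x}_r)\,dr .
\]

\begin{lemma}\label{flow}
For a regular system and a finite set $\mathcal T\subset[0,1]$,
\[
\tilde\E\max_{t\in\mathcal T}\|\mu_t\|_p^p\le C\int\rho_0(x)^p\Big(\E\max_{t\in\mathcal T}e^{2(p-1)Z^h_{0,t}(x)}\Big)^{1/2}dx .
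\]
\end{lemma}

\begin{proof}
Substitute $dW=dY-h\,dt$ in the signal equation. Between the finitely many jumps, the resulting equation generates a flow of diffeomorphisms \cite[Chapter 4]{ku}, and each jump map is a $C^1$ diffeomorphism. Hence $X_t=\Phi_t(X_0)$ for a flow $\Phi$ of $C^1$ diffeomorphisms driven by $(B,Y,N_1)$. Let $J_t=|\det\nabla\Phi_t|$, and let $\Lambda_t(x)$ be the likelihood computed along $\Phi(x)$. Then
\begin{equation}\label{rep}
\mu_t(F)=\tilde\E\Big[\int F(\Phi_t(x))\Lambda_t(x)\rho_0(x)dx\,\Big|\,\mathscr G_1\Big].
\end{equation}
The measure inside the conditional expectation has density $\varrho_t=(\rho_0\Lambda_t/J_t)\circ\Phi_t^{-1}$, and
\begin{equation}\label{norm}
\|\varrho_t\|_p^p=\int\rho_0(x)^p\Lambda_t(x)^pJ_t(x)^{1-p}dx .
\end{equation}
By Jensen's inequality it is enough to bound $\tilde\E\max_{\mathcal T}\|\varrho_t\|_p^p$.

Let $\bar Z_t(x)$ be the integral defining $Z^h_{0,t}$, taken along $\Phi(x)$. It\^o's formula gives $J_t=J^0_te^{-\bar Z_t}$, where $J^0_0=1$ and
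\begin{equation}\label{jac}
\begin{aligned}
d\log J^0_t={}&\Big(\dv b-\sum_\alpha h^\alpha\dv\sigma_1^{\cdot\alpha}-\int_S\dv f_1\,d\nu_1\Big)dt\\
&+\sum_\sigma\Big(\dv\sigma\,d\beta^\sigma_t-\tfrac12\operatorname{tr}[(\nabla\sigma)^2]dt\Big)+\int\log|\Delta|\,N_1(dt,du).
\end{aligned}
\end{equation}
Here $\sigma$ runs over the columns of $\sigma_0$ and $\sigma_1$, and $\beta^\sigma$ is the corresponding component of $(B,Y)$. For $a>0$, \eqref{det} and $(\mathbf H_2)$ give
\[
\int_S(\Delta^{-a}-1+a\dv f_1)d\nu_1+\int_{S^c}|\Delta|^{-a}d\nu_1\le C_a .
\]
Thus, after enlarging $C_a$, the process $e^{-C_at}(J^0_t)^{-a}$ is a positive $\tilde\PP$-supermartingale. The same holds for $e^{-C_at}\Lambda_t(x)^a$, $a\in\R$, because $|\lambda^a-1-a(\lambda-1)|\le C_a(1-L)^2$. By the maximal inequality, each moment of $\sup_t1/J^0_t$ and of $\sup_t\Lambda_t^{\pm1}$ is bounded uniformly in $x$. The Cauchy--Schwarz inequality now yields
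\[
\tilde\E\max_{\mathcal T}\Lambda_t^pJ_t^{1-p}\le C\Big(\tilde\E\big[\Lambda_1(x)\max_{\mathcal T}e^{2(p-1)\bar Z_t(x)}\big]\Big)^{1/2}.
\]
Under $\Lambda_1(x)\tilde\PP$ the process $\Phi(x)$ has the law of $X^{0,x}$, and the lemma follows.
\end{proof}

The next lemma lets us work with regular systems only. It is proved in the appendix.

\begin{lemma}\label{appr}
Assume $(\mathbf H_1)$--$(\mathbf H_3)$ and $\rho_0\in L^p$. There are regular systems, with the same $\rho_0$ and with $5K$ in place of $K$, whose filters $\mu^k$ and reference expectations $\tilde\E^k$ satisfy
\[
\tilde\E\max_{t\in\mathcal T}\|\mu_t\|_p^p\le\liminf_{k\to\infty}\tilde\E^k\max_{t\in\mathcal T}\|\mu^k_t\|_p^p
\]
for every finite $\mathcal T$. They satisfy $(\mathbf H_\omega)$ if the given system does.
\end{lemma}

\section{The $L^p$ estimates for the unnormalized filter}\label{est}

In this section we bound $Z^h$ without using derivatives of $h$, and then deduce two estimates for the filter. The starting point is an energy inequality, proved in the appendix.

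\begin{lemma}\label{energy}
For a regular system, $g\in C_b^\infty$ and $\varphi\in L^2(\R^n)$,
\[
\big\|\E\big[e^{Z^g_{s,t}(\cdot)}\varphi(X_t^{s,\cdot})\big]\big\|_2\le Ce^{C\|g\|_\infty^2(t-s)}\|\varphi\|_2 .
\]
\end{lemma}

\begin{lemma}\label{gauss}
For a regular system, $g\in C_b^\infty$ and $z\in\R^n$,
\[
\int_{|x-z|\le1}\E e^{Z^g_{s,t}(x)}dx\le Ce^{C\|g\|_\infty^2(t-s)} .
\]
\end{lemma}

\begin{proof}
The bounds on the coefficients give
\begin{equation}\label{exit}
\E\sup_{s\le r\le t}|X_r^{s,x}-x|^2\le C(t-s).
\end{equation}
Let $A_0=\{|X^{s,x}_t-z|\le2\}$ and $A_k=\{2^k<|X^{s,x}_t-z|\le2^{k+1}\}$ for $k\ge1$. Then $\PP(A_k)\le C4^{-k}$ for $|x-z|\le1$. Take $a=n+1$. Apply H\"older's inequality, and then Lemma \ref{energy} with $ag$ and the indicator of a ball of radius $2^{k+1}$. This gives
\[
\int_{|x-z|\le1}\E\big[e^{Z^g_{s,t}(x)}1_{A_k}\big]dx\le C\big(2^{kn/2}e^{Ca^2\|g\|_\infty^2(t-s)}\big)^{1/a}4^{-k(1-1/a)} .
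\]
The right side is at most $C2^{-k/2}e^{C\|g\|_\infty^2(t-s)}$, and we sum over $k$.
\end{proof}

From now on $\e_j=\exp(-4^j)$, so that $\e_{j+1}=\e_j^4$. Since $\mathcal I_2(\omega)=2\int_1^\infty\omega(e^{-v^2})dv$, we have
\begin{equation}\label{cond}
\mathcal I_2(\omega)<\infty\iff\sum_j2^j\omega(\e_j)<\infty .
\end{equation}

\begin{lemma}\label{chain}
If a regular system satisfies $(\mathbf H_\omega)$ and $\mathcal I_2(\omega)<\infty$, then $\E|Z^h_{s,t}(z)|\le C\sqrt{t-s}$ for all $s\le t$ and $z$.
\end{lemma}

\begin{proof}
Let $0<r\le1$ and $\theta>0$. Apply Lemma \ref{gauss} to $\pm\theta g$. By Jensen's inequality, the average of $\E|Z^g_{s,t}(x)|$ over $|x-z|\le r$ is at most
\[
\theta^{-1}\log(Cr^{-n})+C\theta\|g\|_\infty^2(t-s).
\]
We optimize in $\theta$ and use the standard bound $\E|X^{s,x}_v-X^{s,z}_v|\le C|x-z|$. The result is
\begin{equation}\label{point}
\E|Z^g_{s,t}(z)|\le C\sqrt{t-s}\Big(\|g\|_\infty\sqrt{\log(e/r)}+r\|\nabla g\|_\infty+r\|\nabla^2g\|_\infty\Big).
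\end{equation}
Let $h_j$ be the mollification of $h$ in $x$ at scale $\e_j$, and let $g_j=h_{j+1}-h_j$. Then $\|g_j\|_\infty\le2K\omega(\e_j)$, and the first two derivatives of $g_j$ are bounded by $C\e_j^{-8}$. Taking $r=\e_j^9$ in \eqref{point}, we get
\[
\E|Z^{g_j}_{s,t}(z)|\le C\sqrt{t-s}\,\big(2^j\omega(\e_j)+\e_j\big).
\]
Moreover $|Z^{h_0}_{s,t}|\le C(t-s)$, and $\nabla h_j\to\nabla h$ uniformly because $h$ is smooth. Summing over $j\ge0$ and using \eqref{cond} finishes the proof.
\end{proof}

On the line a weaker condition is enough. The proof is in the appendix.

\begin{lemma}\label{line}
Let $n=1$ and $\mathcal I_1(\omega)<\infty$. For each $\kappa>0$ there is $\delta>0$, depending only on $\kappa,K,d,m,\omega$, such that every regular system with $(\mathbf H_\omega)$ satisfies $\sup_z\E|Z^h_{s,t}(z)|\le\kappa$ whenever $0\le t-s\le\delta$.
\end{lemma}

We are ready for the first main result.

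\begin{theorem}[The $L^p$ estimate]\label{pos}
Assume $(\mathbf H_1)$--$(\mathbf H_3)$, $(\mathbf H_\omega)$ and $\mathcal I_n(\omega)<\infty$. If $\rho_0\in L^p$, then
\[
\tilde\E\sup_{0\le t\le1}\|\mu_t\|_p^p\le C\|\rho_0\|_p^p .
\]
In particular, almost surely the filter has a density in $L^p$ at all times.
\end{theorem}

\begin{proof}
By right continuity and lower semicontinuity, the supremum can be restricted to rational times. In view of Lemmas \ref{flow} and \ref{appr}, it suffices to prove for regular systems that
\begin{equation}\label{expm}
\sup_x\E\exp\big(\theta\sup_t|Z^h_{0,t}(x)|\big)\le C,\qquad\theta=2(p-1).
\end{equation}
Put $\kappa=1/(10\theta)$. Lemma \ref{chain} or Lemma \ref{line} provides $\delta$ such that $\sup_x\E|Z^h_{s,t}(x)|\le\kappa$ for $t-s\le\delta$.

We now follow the John--Nirenberg argument of \cite{sv,le}. Fix such $s,t$, and write $Z_r=Z^h_{s,r}(x)$. By the strong Markov property, $\E[|Z_t-Z_\tau|\mid\mathscr F_\tau]\le\kappa$ for every stopping time $\tau\in[s,t]$. Hence $\E[|Z_{\tau'}-Z_\tau|\mid\mathscr F_\tau]\le2\kappa$ for stopping times $\tau\le\tau'\le t$. So the conditional probability that $Z$ moves by $4\kappa$ after $\tau$ is at most $1/2$. As $Z$ is continuous, iteration gives $\PP(\sup_{[s,t]}|Z|\ge4k\kappa)\le2^{-k}$. Since $e^{4\theta\kappa}<3/2$, we obtain $\E\exp(\theta\sup_{[s,t]}|Z|)\le6$. The Markov property then yields \eqref{expm} with $C=6^{\lceil1/\delta\rceil}$.
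\end{proof}

\begin{theorem}[Measurable sensors]\label{bdd}
Assume only $(\mathbf H_1)$--$(\mathbf H_3)$. For every $t\in[0,1]$,
\begin{equation}\label{orl}
\tilde\E\|\mu_t\|_p^p\le C+C\int\rho_0^p\exp\Big(C\sqrt{\log(2+|x|+\rho_0)}\Big)dx .
\end{equation}
The right side is finite if $\E|X_0|^2<\infty$ and $\rho_0\in L^{p'}$ for some $p'>p$. For an arbitrary density $\rho_0$ and each fixed $t$, $\mu_t$ is almost surely absolutely continuous.
\end{theorem}

\begin{proof}
By Lemma \ref{appr} we may prove \eqref{orl} for a regular system. Let $\ell(x)=\log^+\E e^{2(p-1)Z^h_{0,t}(x)}$. Lemma \ref{flow} bounds the left side by $C\int\rho_0^pe^{\ell/2}dx$. By Jensen's inequality and Lemma \ref{gauss}, the integral of $e^{a\ell}$ over any unit ball is at most $Ce^{Ca^2}$ for all $a\ge1$. So $\ell$ has Gaussian tails there, and for some $c>0$ the integral of $e^{c\ell^2}$ over any unit ball is at most $C$.

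Where $\rho_0^p(1+|x|)^{n+1}\le e^{c\ell^2/2}$, we have $\rho_0^pe^{\ell/2}\le C(1+|x|)^{-n-1}e^{c\ell^2}$, and this contributes at most $C$. Elsewhere $\ell\le C\sqrt{\log(2+|x|+\rho_0)}$. This proves \eqref{orl}.

For every $\e>0$ the integrand in \eqref{orl} is at most $C_\e\rho_0^p(2+|x|+\rho_0)^\e$. For small $\e$, Young's inequality bounds this by a multiple of $\rho_0^{p'}+(1+|x|^2)\rho_0$. Finally, $\mu_t$ depends linearly on $\rho_0$, and every density is a countable sum of bounded nonnegative functions with compact support.
\end{proof}

\section{The optimality of the conditions on the sensor}\label{ex}

In this section we construct the examples. All of them have $m=1$, $\sigma_0=0$, $f_1=0$ and $\lambda=1$.

\subsection{Layered systems}
Fix $\zeta\in C_c^\infty((0,1))$ with $0\le\zeta\le2$ and $\int\zeta=1$. Fix $\chi\in C_c^\infty((-\frac12,\frac12))$ with $0\le\chi\le1$ and $\chi=1$ on $[-\frac14,\frac14]$, and put $\chi_l(y)=\chi(4^ly-1)$ for $l\ge1$. The disjoint sets $\{|4^lx_n-1|<\frac12\}$ are called {\it layers}, and the sets $\{|4^lx_n-1|\le\frac14\}$ are their {\it cores}.

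A system satisfying $(\mathbf H_1)$--$(\mathbf H_3)$ is {\it layered} if it has the following properties:
\begin{itemize}
\item up to a constant, each coefficient is a sum over $l$ of $\chi_l(x_n)$ times a $C_b^\infty$ function;
\item the constants vanish in the equation for the last coordinate;
\item $\dv b_1=0$ and $\nabla\sigma_1=0$ on the cores.
\end{itemize}
A signal started in a layer never leaves it, and there the system agrees with a regular one. So $Z^h$, $\Phi$, $J$ and $\Lambda(x)$ are defined on each layer.

\begin{lemma}\label{glue}
Consider a layered system, boxes $R_l$ in the $l$-th layers, and functions $z_l:[0,1]\to[-\infty,\infty)$. Suppose that for each $x\in R_l$, with probability at least $1-Cl^{-2}$,
\begin{equation}\label{good}
X^{0,x}\text{ stays in the core, and }Z^h_{0,t}(x)\ge z_l(t)\text{ for all }t .
\end{equation}
Let $\rho_0$ be constant on each $R_l$ and zero elsewhere, and let $\gamma_l=\int_{R_l}\rho_0^p$. Then almost surely, for all large $l$ and all $t$,
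\[
\|\mu_t\|_p^p\ge\tfrac12\gamma_l\,l^{-p}e^{(p-1)z_l(t)} .
\]
\end{lemma}

\begin{proof}
The flows are driven by $Y$ alone, so \eqref{rep} holds without the conditional expectation. This version is weakly continuous, since $\tilde\E\sup_t\Lambda_t(x)\le C$. Hence \eqref{norm} gives $\|\mu_t\|_p^p$ for all $t$ simultaneously.

Call $x\in R_l$ good if the path $\Phi(x)$ has property \eqref{good} and $\inf_t\Lambda_t(x)\ge1/l$. By Girsanov's theorem and H\"older's inequality, the first requirement fails with $\tilde\PP$-probability at most $C(l^{-2})^{3/4}$. The second fails with probability at most $Cl^{-2}$. By Fubini's theorem, Markov's inequality and the Borel--Cantelli lemma, the good points almost surely fill at least half of $R_l$ for all large $l$. At a good point \eqref{jac} gives $J^0=1$, so $J_t\le e^{-z_l(t)}$. Inserting these bounds in \eqref{norm} proves the claim.
\end{proof}

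\subsection{A planar signal with memory}
Let $E_l\subset\{l,l+1,\dots\}$, $l\geq1$, be disjoint finite nonempty sets. Let $a_j\ge0$ satisfy $\sum_{j\in E_l}a_j\le1$ for each $l$. For $1\le k<4^j$, put
\[
t_{jk}=k4^{-j},\qquad D_{jk}=4^j+k .
\]
The integers $D_{jk}$ are distinct. Fix smooth functions $\psi_0,\psi:\R\to[-1,1]$ such that $\psi_0(y)=\operatorname{sgn}y$ for $|y|\ge1$, $\psi$ has period $4$, and $\psi=\pm1$ on $\pm[\frac12,\frac32]$. Consider the signal
\[
dX^1_t=dW_t,\qquad dX^2_t=b_*(t,X_t)dt,
\]
with drift and sensor
\begin{align*}
b_*(t,x)&=\sum_l\chi_l(x_2)\sum_{j\in E_l}\psi_0\big(8^j\cos(2^jx_1)\big)\sum_k4^{-D_{jk}}2^{11j}\zeta\big(2^{11j}(t-t_{jk})\big),\\
h(t,x)&=\sum_l\chi_l(x_2)\sum_{j\in E_l}a_j\sin(2^jx_1)\sum_k\zeta\big(4^j(t-t_{jk})\big)\psi(4^{D_{jk}}x_2).
\end{align*}
During the {\it window} $[t_{jk},t_{jk}+2^{-11j}]$, the drift writes the sign of $\cos(2^jX^1)$ into digit number $D_{jk}$ of $X^2$, in base four. The sensor reads this digit until the next time step.

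The derivatives of order at most $N$ of the $j$-th term of $b_*$ are bounded by $C_N2^{C_Nj}4^{-4^j}$. Hence $b_*\in C_b^\infty$. Also $|h|\le2$, and the system is layered. Set
\[
r_l=\e_{1+\max E_l},\qquad R_l=[0,1]\times[4^{-l},4^{-l}+r_l],\qquad A_l=\sum_{j\in E_l}2^ja_j .
\]

\begin{lemma}\label{plane}
This system satisfies the hypothesis of Lemma \ref{glue} with $z_l(t)=A_l(t/4-C2^{-l/2})$.
\end{lemma}

\begin{proof}
Start the signal from $x\in R_l$. We have $|X^2_t-4^{-l}|\le r_l+\sum_{D>4^l}4^{-D}\le4^{-l-1}$, so it always stays in the core. Let $\xi_{jk}=\operatorname{sgn}\cos(2^jX^1_{t_{jk}})$.

{\bf Step 1.} We check that the digits are written correctly. Consider the event that, for all $j\in E_l$ and all $k$,
\[
|\cos(2^jX^1_{t_{jk}})|\ge2\cdot8^{-j},\qquad\sup_{0\le s\le2^{-11j}}|X^1_{t_{jk}+s}-X^1_{t_{jk}}|\le16^{-j}.
\]
The variable $2^jX^1_{t_{jk}}$ is Gaussian with variance $k\ge1$, so the first inequality fails with probability at most $C8^{-j}$. By Doob's inequality the second fails with probability at most $8^{-j}$. Summing over $k$ and $j$, we see that the event has probability at least $1-C2^{-l}$. On this event the factor $\psi_0$ equals $\xi_{jk}$ throughout the window. So the term $(j,k)$ moves $X^2$ by exactly $\xi_{jk}4^{-D_{jk}}$.

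{\bf Step 2.} We check that they are read correctly. Work on the event of Step 1. Let $t\in[t_{jk},t_{jk}+4^{-j})$ lie outside all windows of the layer. In $4^{D_{jk}}X^2_t$, the number $4^{-l}$ and the digits with smaller index contribute a multiple of $4$. The digits with larger index contribute at most $1/3$ in absolute value. The initial offset contributes at most $4^{D_{jk}}r_l\le1/6$. Therefore $\psi(4^{D_{jk}}X^2_t)=\xi_{jk}$.

The windows have total length at most $\sum_{j\ge l}2^{-9j}$. Since $Z^h_{0,t}=\int_0^t\partial_1h(s,X_s)ds$, it follows that
\begin{equation}\label{low}
Z^h_{0,t}(x)\ge\sum_{j\in E_l}2^ja_j\big(V^j_t-C2^{-l}\big),
\end{equation}
where
\[
V^j_t=\int_0^t\sum_k\xi_{jk}\,\zeta\big(4^j(s-t_{jk})\big)\cos(2^jX^1_s)\,ds .
\]

{\bf Step 3.} We bound $V^j$ from below. Write its increment over $[t_{jk},t_{jk}+4^{-j}]$ as $4^{-j}U_k$, so that $|U_k|\le1$. Let $\E_k$ denote conditional expectation at time $k4^{-j}$. Then
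\[
\E_kU_k=|\cos(2^jX^1_{t_{jk}})|\int_0^1\zeta(s)e^{-s/2}ds\ge e^{-1/2}\cos^2(2^jX^1_{t_{jk}}).
\]
Hence $\E_{k-1}U_k\ge e^{-1/2}(1-e^{-2})/2>1/4$. The partial sums of $4^{-j}(U_k-\E_kU_k)$ and of $4^{-j}(\E_kU_k-\E_{k-1}U_k)$ are martingales with variance at most $C4^{-j}$. By Doob's inequality, with probability at least $1-C2^{-j}$ we have $V^j_t\ge t/4-C2^{-j/2}$ for all $t$. We intersect these events over $j\in E_l$ and use \eqref{low}.
\end{proof}

\subsection{A scalar signal}
On the line we let the scales act one after another.

\begin{lemma}\label{scal}
Suppose that $\mathcal I_1(\omega)=\infty$. There is a layered system on $\R$ with $b_1=0$, $\sigma_1\in C_b^\infty$ and a continuous sensor satisfying $(\mathbf H_\omega)$, for which the hypothesis of Lemma \ref{glue} holds with $z_l(t)=l/20$ for $t\ge1/l$ and $z_l(t)=-\infty$ for $t<1/l$.
\end{lemma}

\begin{proof}
Let $a_j=\omega(2^{-j})$. The series $\sum a_j^2$ diverges, even when restricted to the indices with $a_j\ge1/j$. Choose disjoint finite sets $E_l$ of such indices with
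\[
\min E_l\ge4l^2,\qquad l^3\le s_l:=\sum_{j\in E_l}a_j^2\le l^3+1 .
\]
For $j\in E_l$ put $\tau_j=a_j^2/(ls_l)$, and note that $\tau_j\ge j^{-4}$. Divide $[0,1/l]$ into intervals $[t_j,t_j+\tau_j]$, $j\in E_l$, with larger $j$ coming first. With $\zeta_j(t)=\zeta((t-t_j)/\tau_j)$, define
\begin{gather*}
\sigma^{(l)}(t)=\sum_{j\in E_l}2^{-j}\tau_j^{-1/2}\zeta_j(t),\qquad\sigma_1(t,x)=\sum_l\chi_l(x)\sigma^{(l)}(t),\\
h(t,x)=\sum_l\chi_l(x)\sum_{j\in E_l}a_j\zeta_j(t)\sin\big(2^j(x-4^{-l})\big).
\end{gather*}
The derivatives of order at most $N$ of the $j$-th term of $\sigma_1$ are bounded by $C_Nj^{2+4N}2^{N\sqrt j-j}$, so $\sigma_1\in C_b^\infty$. The terms of $h$ have disjoint supports and tend to zero uniformly. Over a spatial distance $r$, the $j$-th term varies by at most $Ca_j\min(1,2^jr)\le C\omega(r)$. Thus $h$ is continuous and satisfies $(\mathbf H_\omega)$.

Let $x\in R_l=[4^{-l},4^{-l}+2^{-\max E_l}]$ and $\bar X_t=x+\int_0^t\sigma^{(l)}dW$. The variance of $\bar X_1$ is at most $C4^{-4l^2}$. So $\bar X$ stays in the core with probability at least $1-Cl^{-2}$, and then $X^{0,x}=\bar X$. On this event, for $t\ge1/l$,
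\[
Z^h_{0,t}(x)=\Xi:=\sum_{j\in E_l}a_j\sqrt{\tau_j}\int_0^1\zeta(s)^2\cos\Theta_j(s)\,ds,
\]
where $\Theta_j(s)=2^j(\bar X_{t_j+s\tau_j}-4^{-l})$. These variables are jointly Gaussian, with means in $[0,1]$, and
\[
0\le\operatorname{Cov}(\Theta_i(s),\Theta_j(s'))\le3\cdot2^{-|i-j|}.
\]
Hence $\E\cos\Theta_j(s)\ge e^{-3/2}\cos1>1/10$. As $\int\zeta^2\ge1$ and $\sum_{E_l}a_j\sqrt{\tau_j}=\sqrt{s_l/l}\ge l$, we get $\E\,\Xi\ge l/10$. The Gaussian covariance identity gives $|\operatorname{Cov}(\cos\Theta,\cos\Theta')|\le|\operatorname{Cov}(\Theta,\Theta')|$. Therefore $\operatorname{Var}\Xi\le C\sum_{E_l}a_j^2\tau_j\le C$, and Chebyshev's inequality finishes the proof.
\end{proof}

\subsection{The loss of integrability}
We can now prove that Theorem \ref{pos} is optimal.

\begin{theorem}[The necessity of the integral condition]\label{neg}
Let $n\ge1$, $1<p<\infty$ and $\mathcal I_n(\omega)=\infty$. There are a system on $\R^n$ satisfying $(\mathbf H_1)$--$(\mathbf H_3)$ and $(\mathbf H_\omega)$, and a compactly supported density $\rho_0\in L^p$, such that almost surely
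\[
\|\mu_t\|_p=\infty\quad\text{for all }t\in(0,1].
\]
The system has no jumps, $b_1$ and $\sigma_1$ belong to $C_b^\infty([0,1]\times\R^n)$, and $h$ is continuous.
\end{theorem}

\begin{proof}
For $n=1$ take the system of Lemma \ref{scal}.

For $n=2$ take the planar system with $a_j=\omega(\e_{j+1})-\omega(\e_{j+2})$. Then $\sum a_j\le1$, so $h$ is continuous. Since
\[
\sum_j2^j\omega(\e_{j+1})=\sum_j2^j\sum_{i\ge j}a_i\le2\sum_i2^ia_i ,
\]
the last series diverges by \eqref{cond}. So we can choose the sets $E_l$ with $A_l\ge l$.

Let us verify $(\mathbf H_\omega)$. The $j$-th term of $h$ is bounded by $2a_j$, and its Lipschitz constant in $x$ is at most $Ca_j16^{4^j}\le Ca_j\e_j^{-3}$. Fix $r>0$. The numbers $a_j$ with $\e_{j+1}\le r$ add up to at most $\omega(r)$. If $\e_{j+1}>r$, concavity gives $a_jr\le\omega(\e_{j+1})r\le\omega(r)\e_j^4$. Hence, for $|x-x'|=r$,
\[
|h(t,x)-h(t,x')|\le4\omega(r)+C\omega(r)\sum_j\e_j\le C\omega(r).
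\]

In both dimensions, choose the heights of $\rho_0$ so that $\gamma_l=cl^{-2}$. Then $\rho_0$ is in $L^p$ and has compact support, and $c$ can be chosen to make it a probability density. For each $t>0$ we have $\liminf_lz_l(t)/l>0$. So the lower bound of Lemma \ref{glue} tends to infinity with $l$.

For $n\ge3$, add to the planar signal $n-2$ constant coordinates, uniform on $[0,1]^{n-2}$ and independent of the rest. This leaves $\|\mu_t\|_p$ unchanged.
\end{proof}

\begin{theorem}[The optimal loss for measurable sensors]\label{bddneg}
Let $n\ge2$ and $1<p<\infty$. There are a signal without jumps and with $C_b^\infty$ coefficients, a bounded Borel sensor, and a compactly supported density $\rho_0$ with
\[
\int\rho_0^p\exp\Big(\frac{p-1}{32}\sqrt{\log(2+|x|+\rho_0)}\Big)dx<\infty,
\]
such that almost surely $\|\mu_t\|_p=\infty$ for all $t\in(\frac12,1]$.
\end{theorem}

\begin{proof}
As before, it suffices to treat $n=2$. Take the planar system with $E_l=\{l\}$ and $a_l=1$, so that $A_l=2^l$. Choose $\gamma_l=c\exp(-(p-1)2^l/8)$. On $R_l$ we have $\rho_0\le C\exp(4^{l+1})$, so the square root is at most $2^{l+1}+C$. Thus the integral is at most $C\sum_l\exp(-(p-1)2^l/16)$. For $t>1/2$, the lower bound given by Lemmas \ref{glue} and \ref{plane} tends to infinity.
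\end{proof}

Finally, we consider sensors that depend on the observation.

\begin{proposition}[Sensors with feedback]\label{feed}
Let $1<p<\infty$, and suppose that $\omega(r)/r\to\infty$ as $r\downarrow0$. There are a bounded function $v$ with $|v(z)-v(z')|\le2\omega(|z-z'|)$ and a density $\rho_0\in L^p$ on $(0,1)$ such that
\[
dX_t=dW_t,\qquad dY_t=v(X_t-Y_t)dt+dW_t,\qquad Y_0=0,
\]
has a unique strong solution, and almost surely $\|\mu_t\|_p=\infty$ for all $t\in(0,1]$.
\end{proposition}

\begin{proof}
Let $v$ be odd, with $v(z)=\min\{\omega(z),z\log(e/z)\}$ on $(0,1]$ and $v=1$ on $[1,\infty)$. On $[0,\infty)$ it is concave, nondecreasing and at most $\omega$, so it has the stated modulus. Its right derivative $v'$ tends to infinity at $0$.

By Osgood's criterion, $\dot z=-v(z)$ has a unique flow of homeomorphisms $\phi_t$. The system is equivalent to $X_t=X_0+W_t$ and $X_t-Y_t=\phi_t(X_0)$. For $0<z<1$,
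\[
\phi_t'(z)=\frac{v(\phi_t(z))}{v(z)}=\exp\Big(-\int_0^tv'(\phi_s(z))ds\Big)\le e^{-tv'(z)} .
\]
The measure $\mu_t$ is the image of $\Lambda_t(z)\rho_0(z)dz$ under $z\mapsto Y_t+\phi_t(z)$, where
\[
\log\Lambda_t(z)=\int_0^tv(\phi_s(z))dY_s-\frac12\int_0^tv(\phi_s(z))^2ds\ge-2\sup_s|Y_s|-\frac12 .
\]
The inequality follows by integrating by parts, since $s\mapsto v(\phi_s(z))$ is monotone with values in $[0,1]$. Therefore $\|\mu_t\|_p^p$ is at least a positive random multiple of $\int\rho_0^pe^{(p-1)tv'}dz$. It remains to choose $\rho_0\in L^p$ with $\int\rho_0^pv'\,dz=\infty$, which is possible because $v'$ is unbounded.
\end{proof}

\section{Conclusion}\label{con}

We have found the exact modulus of continuity that a sensor $h(t,x)$ needs in order that the filter preserve $L^p$ for all systems satisfying $(\mathbf H_1)$--$(\mathbf H_3)$. It is given by the square Dini condition on the line and by Fernique's condition in higher dimensions. The answer does not depend on $p$, and it is the same for smooth diffusions as for Lipschitz jump diffusions. Without any continuity, the loss is at most the factor in \eqref{orl}. With feedback, the Lipschitz modulus of \cite{q,dgg} is already optimal.

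Two limitations should be noted. Our estimates concern the filter, and not arbitrary weak solutions of the Zakai equation, so we make no claim on pathwise uniqueness. Also, the coefficients in Theorems \ref{neg} and \ref{bddneg} depend on time, and we have not determined the threshold for time-homogeneous systems of a given dimension.

\section{Appendix}

Here we prove Lemmas \ref{appr}, \ref{energy} and \ref{line}.

\medskip
{\bf The proof of Lemma \ref{appr}.}
For $k\ge2$, discard the marks with $G\le1/k$. Extend $b,\sigma_0,\sigma_1,h$ and $f_1(\cdot,\cdot,u)$, $u\in S$, by zero for $t\notin[0,1]$, and mollify them in $(t,x)$ at scale $1/k$. Keep the large jumps and $\lambda$ unchanged. This gives regular systems with the stated bounds. Solve them on $(\Omega,\PP^0)$ with the original noises. Gronwall's inequality and dominated convergence give $\E^0\sup_t|X^k_t-X_t|^2\to0$.

By Lemma \ref{flow} with $h=0$ and Jensen's inequality, the laws of $X^k_s$ have densities bounded in $L^p$. The same bound then holds for $X_s$. By the theorems of Lusin and Egorov, $F^k(X_s^k)\to F(X_s)$ in probability whenever uniformly bounded Borel functions $F^k$ converge to $F$ almost everywhere. Applied to the sensors, this shows that $Y^k\to Y$ uniformly in probability. We apply it also to $\lambda(s,\cdot,u)$ in
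\[
\log\Gamma_1=\int_0^1\!\!\int\log\lambda\,d\tilde N_2+\int_0^1\!\!\int(1-\lambda+\log\lambda)\,d\nu_2\,ds .
\]
The integrands are dominated by $C(1-L)$ and $C(1-L)^2$. Hence $\Gamma^k_1\to\Gamma_1$ in probability, and also in $L^1(\PP^0)$, since all these variables are positive with mean one.

The reference law $\mathsf Q$ of the observation does not depend on $k$, and we regard the filters as functions of the observation. Suppose that the lower limit in the lemma is finite. Along a subsequence attaining it, the densities of $\mu^k_t$, $t\in\mathcal T$, converge weakly in $L^p(dx\otimes\mathsf Q)$. Take $F\in C_c(\R^n)$, a bounded continuous functional $H_1$ of $Y|_{[0,t]}$, and a bounded measurable functional $H_2$ of $N_2|_{[0,t]}$. Then
\[
\int\mu^k_t(F)H_1H_2\,d\mathsf Q=\E^0\big[\Gamma^k_1F(X^k_t)H_1(Y^k)H_2(N_2)\big]\longrightarrow\int\mu_t(F)H_1H_2\,d\mathsf Q .
\]
So the weak limits are densities of the $\mu_t$. The functional $\int\max_{\mathcal T}\|\cdot\|_p^p\,d\mathsf Q$ is convex and continuous, hence weakly lower semicontinuous. This proves the lemma. \qed

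\medskip
{\bf The proof of Lemma \ref{energy}.}
Suppose first that there are no large jumps. It suffices to take $\varphi\in C_c^\infty$. The function $v(r,x)=\E[e^{Z^g_{r,t}(x)}\varphi(X_t^{r,x})]$ is smooth and, with its derivatives, rapidly decreasing in $x$. It solves
\[
-\partial_rv=\mathcal L_rv+\sum_\alpha(\sigma_1^{\cdot\alpha}\cdot\nabla g^\alpha)v,
\]
where $\mathcal L_r$ is the generator of the signal. We multiply by $2v$ and integrate term by term.

The drift gives $-\int v^2\dv b\le C\|v\|_2^2$. For a column $\sigma$ of $\sigma_0$ or $\sigma_1$, put $Av=\sigma\cdot\nabla v$. Repeated integration by parts gives
\begin{align*}
\sum_{i,j}\int v\,\sigma^i\sigma^j\partial_{ij}v
&=-\|Av\|_2^2-2\int v\,Av\,\dv\sigma\\
&\qquad+\frac12\int\big(\operatorname{tr}[(\nabla\sigma)^2]-(\dv\sigma)^2\big)v^2\\
&\le-\tfrac12\|Av\|_2^2+C\|v\|_2^2 .
\end{align*}
For $\sigma=\sigma_1^{\cdot\alpha}$, the corresponding potential term is
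\[
2\int v^2Ag^\alpha=-2\int g^\alpha(2v\,Av+v^2\dv\sigma)\le\tfrac12\|Av\|_2^2+C(1+\|g\|_\infty^2)\|v\|_2^2 .
\]
For a small jump put $\hat v(x)=v(x+f_1(r,x,u))$. Since $\int v^2=\int\hat v^2\Delta$,
\begin{align*}
&2\int v(\hat v-v-f_1\cdot\nabla v)\\
&\qquad=\int\Big(\hat v^2(1-\Delta+\dv f_1)+(v^2-\hat v^2)\dv f_1-(\hat v-v)^2\Big).
\end{align*}
The last two terms of the integrand add up to at most $\frac14(\dv f_1)^2(v+\hat v)^2$. By \eqref{det}, the integral is at most $CG(u)^2\|v\|_2^2$.

Adding these estimates gives $-\partial_r\|v\|_2^2\le C(1+\|g\|_\infty^2)\|v\|_2^2$. So the operator in the lemma has norm at most $\exp(C(1+\|g\|_\infty^2)(t-s))$.

In general, condition on the times and marks of the large jumps in $(s,t]$. Their number $N$ is Poisson with mean at most $4K$. The conditional operator is a product of operators of the above kind over consecutive intervals and of $N$ compositions with jump maps. Each composition has norm at most $K^{1/2}$ on $L^2$. Since $\E K^{N/2}\le C$, Minkowski's inequality finishes the proof. \qed

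\medskip
{\bf The proof of Lemma \ref{line}.}
We treat each component of $h$ separately. So let $h$ be scalar, let $\sigma$ be the corresponding entry of $\sigma_1$, and write $Z^g=\int\sigma g'\,dr$, where primes denote derivatives in $x$.

{\bf Step 1.} We smooth $h$ at the scale of $\sigma$. Let $\eta$ be a smooth probability density supported in $[-1,1]$, and put $\bar h(t,x)=\int h(t,x+\sigma(t,x)y)\eta(y)dy$. Then
\[
\sigma\bar h'=-\int h(t,x+\sigma y)\,\partial_y\big[(1+\sigma'y)\eta(y)\big]dy .
\]
Hence $|Z^{\bar h}_{s,t}|\le C(t-s)$. It remains to treat $g=h-\bar h$, which satisfies
\begin{equation}\label{gb}
|g|\le K\omega(|\sigma|).
\end{equation}

{\bf Step 2.} Let $g$ be any smooth function which satisfies \eqref{gb} and vanishes for $x$ outside an interval $I$ of length $4$. We show that there is $C_0$ such that, for each $\theta\in\R$ and some $\delta_\theta>0$,
\begin{equation}\label{loc}
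\sup_z\E e^{\theta Z^g_{s,t}(z)}\le C_0\qquad\text{if }t-s\le\delta_\theta .
\end{equation}
Here $C_0$ does not depend on $\theta$, and neither constant depends on $g$ or $I$.

Define $\Psi$ on $[0,\infty)$ by $\Psi(0)=0$, $\Psi'(0)=1$ and
\[
\Psi''(q)=\frac{\omega\big((1+q)^{-1/4}\big)^2}{1+q}.
\]
With $M=1+4\mathcal I_1(\omega)$, we have
\[
1\le\Psi'\le M,\qquad q\le\Psi(q)\le Mq,\qquad(1+q)^{-1/2}\le(1+q)\Psi''(q)\le1 .
\]

Suppose first that there are no large jumps. Let $q_s\in C_c^\infty$ be a probability density, and define $q_r\ge0$ by
\[
\int Fq_r\,dx=\int q_s(x)\,\E\big[e^{\theta Z^g_{s,r}(x)}F(X^{s,x}_r)\big]dx .
\]
As the system is regular, $q$ is smooth and rapidly decreasing, and $\partial_rq=\mathcal L_r^*q+\theta\sigma g'q$. We estimate $\frac{d}{dr}\int\Psi(q)$ term by term, writing $\mathcal D=\int\Psi''(q)\sigma^2(q')^2$.

The drift gives $-\int b'(q\Psi'-\Psi)\le C\int q$. The noise $\sigma$ gives
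\[
\frac12\int\Psi'(q)(\sigma^2q)''=-\frac12\mathcal D-\int\Psi''(q)\sigma q'\sigma'q\le-\frac14\mathcal D+C\int q .
\]
In the same way, each of the other Brownian terms is at most $C\int q$.

For a small jump, let $\hat q$ be the image of $q$ under $x\mapsto x+f_1$, and put $\phi(a)=a\Psi(q/a)$ pointwise in $x$. Then $\int\Psi(\hat q)=\int\phi(1+f_1')$, $\phi'(1)=\Psi-q\Psi'$, and $0\le\phi''\le Cq$ on $[\frac12,\frac32]$. By the convexity of $\Psi$,
\[
\int\Psi'(q)\big(\hat q-q+(f_1q)'\big)\le\int\big(\phi(1+f_1')-\phi(1)-f_1'\phi'(1)\big)\le CG(u)^2\int q .
\]
Finally, integration by parts bounds the potential term:
\begin{align*}
\theta\int\sigma g'q\Psi'&=-\theta\int g\big(\sigma'q\Psi'+\sigma q'(\Psi'+q\Psi'')\big)\\
&\le C|\theta|\int q+\frac18\mathcal D+C\theta^2\int\frac{g^2}{\Psi''(q)} .
\end{align*}

We estimate the last integral as long as $\int q\le2M$. Put $w=\sigma\sqrt{1+q}$. Concavity gives $\omega(|\sigma|)\le(1+|\sigma|/a)\omega(a)$ for $a>0$. Taking $a=(1+q)^{-1/4}$ and using \eqref{gb}, we get
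\[
\int\frac{g^2}{\Psi''(q)}\le C\int_I(1+q)\big(1+\sigma^2\sqrt{1+q}\big)\le C\big(1+\sup_I|w|\big).
\]
By the Cauchy--Schwarz inequality and the lower bound on $\Psi''$,
\[
\sup_I|w|\le\int_I(|w|+|w'|)\le C+\sqrt{\mathcal D}\Big(\int_I\sqrt{1+q}\Big)^{1/2}\le C(1+\sqrt{\mathcal D}).
\]
Therefore, as long as $\int q\le2M$,
\[
\frac{d}{dr}\int\Psi(q)\le-\frac18\mathcal D+C(1+\theta^2)(1+\sqrt{\mathcal D})\le C_\theta .
\]
Since $\int\Psi(q_s)\le M$ and $q\le\Psi(q)$, we conclude that $\int q_r\le2M$ for $r-s\le\delta_\theta:=M/C_\theta$. Letting $q_s$ tend to the Dirac mass at $z$ gives $\E e^{\theta Z^g_{s,t}(z)}\le2M$.

With large jumps, we condition on them and apply this bound between consecutive jumps. This proves \eqref{loc} with $C_0=\E(2M)^{N+1}$, where $N$ is Poisson with mean $4K$.

{\bf Step 3.} We remove the condition on the support. Let $\kappa_0>0$. By \eqref{loc} for $\pm\theta$ and Jensen's inequality, the functions of Step 2 satisfy $\E|Z^g_{s,t}(z)|\le\theta^{-1}\log(2C_0)$ on short intervals. Taking $\theta$ large and then $\delta$ small makes this at most $\kappa_0$ for $t-s\le\delta$.

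Now let $g=h-\bar h$, and let $\kappa_1$ be the supremum of $\E|Z^g_{s,t}(z)|$ over all $z$ and $t-s\le\delta$. It is finite because the system is regular. Given $z$, take a smooth cutoff $0\le\chi_z\le1$ which equals $1$ on $[z-1,z+1]$ and is supported in $[z-2,z+2]$. Step 2 applies to $\chi_zg$. The process $Z^g-Z^{\chi_zg}$ vanishes until the signal leaves $(z-1,z+1)$, which by \eqref{exit} happens before time $t$ with probability at most $C\delta$. The strong Markov property gives
\[
\kappa_1\le\kappa_0+C\delta(\kappa_1+\kappa_0).
\]
Decreasing $\delta$ so that $C\delta\le1/2$, we get $\kappa_1\le3\kappa_0$. Together with Step 1, this proves the lemma. \qed

\end{document}
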